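# Understanding Repeated Queries via an Information Index

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner facing noisy labels can spend its next query on a new feature or on one it has already labeled. We determine what this choice is worth. For every finite decision problem and a general family of noise conditions, we compute the minimax excess risk over classes of $e^{\delta n}$ hypotheses as the label budget $n$ grows. The limit is a variational formula built on a Gittins index: the most information per label that a stopping rule can extract from one feature. Stream-based uncertainty sampling with sequential relabeling attains it, and no pool-based learner does better. For binary classification we evaluate the formula and give an explicit sampler that needs no knowledge of the noise. Under Massart noise of rate $\eta\in(0,\frac12)$, the worst-case risk over classes of VC dimension $d$ is asymptotic to $\frac{1-\eta}{1-2\eta}\cdot\frac dn$. If each item of a subexponential pool can be labeled only a bounded number of times, it has the passive order $\frac dn\log\frac nd$. For finite classes under Tsybakov noise, relabeling improves the order of the risk exactly when the margin exponent is at least one.

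## 1 Introduction

Active learning is usually presented as the problem of choosing which features to label. Noise adds a second decision, namely how many times to label each of them. In their study of uncertainty sampling through its equivalent loss, Liu and Li (2023, Section 5.2) separate a single-query model from a repeated-query model. They show that repetition can only lower the Rademacher complexity of a fixed number of features, and they leave open whether this repays the extra labels. They also note (Section 6.1) that querying in proportion to the conditional loss has an equivalent loss, but requires an estimate of that loss at each feature.

We settle the first question in the minimax sense. The optimal rule also bears on the second: it selects a feature with probability essentially equal to its conditional *excess* loss, without estimating that loss. Existing theory is too coarse for the comparison, because the effect is logarithmic and the general minimax bounds for noisy active learning have logarithmic gaps (Hanneke and Yang, 2015).

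The mechanism is as follows. A label at a confidently predicted feature says little on average. If it contradicts the prediction, however, it suggests that nearly all remaining hypotheses are wrong there. Further labels refute a false alarm quickly, while a confirmed alarm eliminates most of the class. A feature should therefore be valued by its information per label under the best stopping rule.

We prove three main results.

1. **An exact formula.** This information index determines the limiting minimax risk for every finite loss matrix and every cap on the number of labels per item. Uncertainty sampling attains the limit (Theorem 1).
2. **The value of relabeling.** We evaluate the formula for all binary margin conditions, with no logarithmic gap (Theorem 2). One explicit sampler has the optimal order for all of them, and the optimal constant under low noise.
3. **A sharp constant for VC classes.** We find the exact leading term under low noise and separate it from every learner with bounded relabeling (Theorem 3). The constant also holds in the classical model with an unlimited unlabeled pool.

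### 1.1 Related Works

**Repeated labeling.** Sheng et al. (2008) and Lin et al. (2016) study relabeling heuristics. Dorner and Hardt (2024) show that majority votes of fixed size waste labels when comparing two classifiers. Kääriäinen (2006) removes bounded noise by adaptive repetition at a logarithmic overhead. The closest algorithmic idea is the filter of Awasthi et al. (2017), which relabels a point until the majority agrees with the current classifier and has constant overhead relative to noiseless PAC learning. Our ballot test is a variant of their filter that also stops at ties. We show that this variant is optimal, including its constant.

**Active-learning theory.** Hanneke and Yang (2015) give minimax bounds under Massart and Tsybakov noise up to logarithmic factors. Hanneke (2025) determines the order of the leading term in the agnostic setting. Massart and Nédélec (2006) give the passive rates. Without noise, Hegedűs (1995) obtains a logarithmic saving for membership queries, and the passive constant in $d/n$ is due to Haussler et al. (1994) and Li et al. (2001). Freund et al. (1997) analyze queries through one-step information gain. Castro et al. (2023) use a query probability inversely proportional to the logarithm of the minority vote when some expert is perfect, and our explicit score has the same form. Madani et al. (2004) consider Gittins indices for budgeted model selection. Sugiyama and Uchida (2026) give rate–distortion lower bounds for a fixed training algorithm.

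**Techniques.** The upper bound uses a minimax exchange in the style of Lattimore and György (2021) and Foster et al. (2021). The lower bound combines random experts (Cesa-Bianchi et al., 1997), the fair-charge view of the Gittins index (Gittins, 1979; Weber, 1992), and a soft-covering argument (Cuff, 2016).

## 2 Problem Setup

Let $\mathcal Y$ and $\mathcal A$ be finite sets of labels and actions, with a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ extended linearly to distributions. Write $\Delta_{\mathcal A}$ for the distributions on $\mathcal A$. The regret of action $a$ under a label law $p$ is
$$\rho(a,p)=\ell(a,p)-\min_{a'}\ell(a',p).$$
Data follow a distribution $\mathcal P$ with conditional label law $p(x)$. A possibly randomized predictor $\hat h:\mathcal X\to\Delta_{\mathcal A}$ has excess risk $\mathcal E(\hat h)=\mathbb E\rho(\hat h(X),p(X))$. Logarithms are natural.

The learner knows a countable class $\mathcal H\subset\mathcal A^{\mathcal X}$ containing a Bayes predictor $h^*$, so the approximation error is zero. The *profile* of an instance is the law of $(h^*(X),p(X))$ on the compact set $\Omega=\{(s,p):\rho(s,p)=0\}$. A *noise condition* is a set $\mathcal M$ of profiles.

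**Assumption 1.** The set $\mathcal M$ is nonempty, convex and weakly closed. For each $\mu\in\mathcal M$ and $\varepsilon\in(0,1)$, there is a law $\nu$ on $\Omega$ such that the empirical law of $D$ independent draws from $(1-\varepsilon)\mu+\varepsilon\nu$ lies in $\mathcal M$ with probability bounded away from zero as $D\to\infty$.

**Example 1 (Pointwise conditions).** The set of all laws on a nonempty closed subset of $\Omega$ satisfies the assumption with $\nu=\mu$. This covers random classification noise and Massart noise with any number of classes.

**Example 2 (Margin conditions).** Take $\mathcal A=\mathcal Y=\{\pm1\}$ with the 0–1 loss, and define the margin $m(x)=|\mathbb E[Y\mid X=x]|$. The *margin condition* of a random variable $M\in[0,1]$ requires
$$\mathcal P(m(X)<t)\le\Pr(M<t)\quad\text{for all }t.$$
Massart noise is $M=1-2\eta$. Tsybakov noise with exponent $\kappa$ is $\Pr(M<t)=\min\{1,Ct^\kappa\}$ for $t\le1$. Appendix F verifies Assumption 1.

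**Query models.** The learner receives a pool of $T_n$ independent features, where $T_n/n\to\infty$, and adaptively requests at most $n$ labels. Each request at an item $X_i$ returns a fresh draw from $p(X_i)$. At most $k$ requests may go to one item. Thus $k=1$ is the single-query model and $k=\infty$ is the repeated-query model.

For finite $k$ we assume $\log T_n=o(n)$. Some restriction is needed, since an unlimited pool can simulate relabeling (Section 5.2). For $k=\infty$ the pool may be infinite.

The minimax risk of $\mathcal H$ is the infimum of those $\epsilon$ for which some learner has $\mathcal E(\hat h)\le\epsilon$ with probability at least $1/2$ on every instance with profile in $\mathcal M$. Its supremum over classes with $|\mathcal H|\le N$ is $\mathcal E_k^{\rm fin}(n,N)$. Its supremum over binary classes of VC dimension at most $d$ is $\mathcal E_k^{\rm VC}(n,d)$. Any other fixed confidence level in $(0,1)$ gives the same results.

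## 3 Uncertainty Sampling with Repeated Queries

### 3.1 Generic Algorithm under Stream-Based Setting

The model is a distribution $w_t$ on a finite class $\mathcal H$. Its prediction at $x$ is the *vote* $v_t(x)\in\Delta_{\mathcal A}$, the law of $h(x)$ for $h\sim w_t$. A *test* requests labels at one feature until a stopping time $\tau\le\bar\tau$. It then multiplies each weight $w_t(h)$ by a positive factor determined by $h(x)$, the vote and the labels.

**Algorithm 1 (Uncertainty sampling with relabeling).** The inputs are an uncertainty function $U:\Delta_{\mathcal A}\to[0,1]$, a possibly random test for each vote, and a decision rule $\alpha:\Delta_{\mathcal A}\to\Delta_{\mathcal A}$. Start from uniform weights. For $t=1,\dots,T$:

1. Observe $X_t$ and compute $v=v_t(X_t)$.
2. With probability $U(v)$, run the test at $X_t$ and renormalize the weights.
3. Halt if at least $n-\bar\tau$ labels have been used.

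Output the average $\hat h$ of the predictors $\alpha\circ v_t$ over the rounds played.

The algorithm uses at most $n$ labels. Its analysis rests on a pointwise inequality that takes the place of a surrogate link. Each label is charged $\delta$ nats, and regret beyond an allowance $\phi$ must be paid for by net evidence in favor of a comparator.

**Proposition 1 (Risk transfer).** *Let $|\mathcal H|\le N$, $h^\circ\in\mathcal H$ and $\delta,\lambda,B>0$. Suppose that each test has an outcome variable $W$ with $\lambda|W|\le1$ and*
$$W\le\log\frac{w_{t+1}(h^\circ)}{w_t(h^\circ)}-\delta\tau .$$
*Suppose also that, for all features $x$ and votes $v$,*
$$\rho(\alpha(v),p(x))\le\phi(x)+B\,U(v)\,\mathbb E[W-\lambda W^2\mid x,v].\tag{1}$$
*If $\delta(n-\bar\tau)\ge\log N+\lambda^{-1}\log(1/\zeta)$, then with probability at least $1-\zeta$,*
$$\mathcal E(\hat h)\le\mathbb E\phi(X)+B\delta n/T .$$

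### 3.2 The Information Index

A *type* is a law $\pi$ on $\Omega$. It represents a state of knowledge about one feature. Draw $(S,P)\sim\pi$, and then draw labels $Y_1,Y_2,\dots$ independently from $P$. Write $Y^\tau=(Y_1,\dots,Y_\tau)$.

**Definition 1.** The Bayes regret and the *information index* of $\pi$ are
$$G(\pi)=\min_a\mathbb E_\pi\rho(a,P),\qquad \Gamma_k(\pi)=\sup_{1\le\tau\le k}\frac{I_\pi(S;Y^\tau)}{\mathbb E_\pi\tau},$$
where $I$ is mutual information and $\tau$ ranges over bounded stopping times of the label sequence.

Thus $\Gamma_1$ is the usual information gain. The quantity $\Gamma_\infty$ is the undiscounted Gittins index of an arm whose rewards are successive information gains. For $\delta>0$, define
$$\mathcal R_k(\delta)=\sup\big\{\mathbb E\,G(\Pi):\ \mathbb E\,\Pi\in\mathcal M,\ \ \Gamma_k(\Pi)\le\delta\text{ almost surely}\big\},\tag{2}$$
where $\Pi$ ranges over random types. The adversary splits an admissible profile into types that carry as much regret as possible, none of which yields more than $\delta$ nats per label.

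**Theorem 1 (Exact minimax risk).** *Under Assumption 1, for every $k\in\{1,2,\dots,\infty\}$ and $\delta>0$,*
$$\mathcal R_k(\delta-)\le\liminf_{n\to\infty}\mathcal E_k^{\rm fin}(n,e^{\delta n})\le\limsup_{n\to\infty}\mathcal E_k^{\rm fin}(n,e^{\delta n})\le\mathcal R_k(\delta).$$
*Since $\mathcal R_k$ is nondecreasing, the limit equals $\mathcal R_k(\delta)$ for all but countably many $\delta$. For every $\varepsilon>0$, Algorithm 1 attains $\mathcal R_k(\delta)+\varepsilon$ with probability tending to one, using an uncertainty function, tests and a decision rule that depend on neither $n$, $\mathcal H$ nor $\mathcal P$.*

In the worst case over classes, then, nothing is gained by comparing pool items, returning to old items, or knowing the feature distribution. It suffices to look at the current vote and at the labels of the current feature.

## 4 Sample Complexity for Binary Classification

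### 4.1 The Ballot Test and Its Equivalent Loss

The *ballot test* of a prediction requests one label. It continues for as long as the labels contradicting the prediction form a strict majority, up to $\bar\tau$ labels in all. It *overturns* the prediction if this strict majority persists through label $\bar\tau$.

**Proposition 2.** *At a feature with margin $m$, let $f(m)$ be the probability of overturning the Bayes prediction, and let $c(m)$ be the expected number of labels used in testing it. Then*
$$f(m)\le\sqrt{\frac{\pi}{2\bar\tau}}\,e^{-\bar\tau m^2/2},\qquad c(m)\le\min\Big\{\frac{1+m}{2m},\ 1+\sqrt{2\pi(\bar\tau-1)}\Big\}.$$
*The opposite prediction is overturned with probability $m+f(m)$, at expected cost $c(m)+m(\bar\tau-1)$.*

A wrong prediction has regret $m$. Up to the false-alarm term $f$, the test is therefore a coin whose bias is the conditional regret.

**Remark 1 (Equivalent loss).** Test the sign of a nonzero score $s_\theta(x)$, and move in the direction $-\operatorname{sgn}(s_\theta(x))\nabla_\theta s_\theta(x)$ when it is overturned. By Proposition 2, the mean direction is the negative gradient of
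$$\tilde L(\theta;x)=\big(-s_\theta(x)\,\mathbb E[Y\mid x]\big)_++f(m(x))\,|s_\theta(x)|.$$
This conditional equivalent loss is convex in the score. As $\bar\tau\to\infty$, it becomes a margin-weighted perceptron loss on noiseless labels.

### 4.2 An Explicit Sampler

The *ballot sampler* is the following instance of Algorithm 1. Its only parameter is $\delta$. Put $L=\log(1/\delta)$ and $\bar\tau=\lceil1/(20\delta)\rceil$, and predict by weighted majority. Let $v\le\frac12$ now denote the weight of the dissenting hypotheses, and set
$$u=\max\{v,\delta\},\qquad\Lambda=\log\frac2{3u},\qquad U=\frac1{4\Lambda},\qquad\beta=\frac1{20}\sqrt{\frac{\delta}{uL}} .$$
On a query, run the ballot test of the majority prediction. Let $A$ indicate that it is overturned. Code the first label as $Y_1=+1$ if it agrees with the prediction and $Y_1=-1$ otherwise. Multiply the weights of the dissenters by
$$e^{-\xi}\,(4/u)^A,\qquad\text{where }\xi=\sqrt\delta+\beta Y_1-\beta^2 .$$

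The guarantee uses two convex, decreasing functions of the margin:
$$\Psi_\delta(m)=\frac{\delta}{(m+\sqrt\delta)\log(e+em/\sqrt\delta)},\qquad g(m)=\frac{\log(e/m)}m .$$

**Proposition 3 (Finite-sample bound).** *There are universal constants $C,\delta_*>0$ with the following property. Let $\varepsilon\in(0,1]$, $\delta\le\delta_*$ and*
$$\delta n\ge\log|\mathcal H|+C\varepsilon^{-1}\log(1/\delta)\log(2/\zeta).$$
*Fix $h^\circ\in\mathcal H$, where $\mathcal H$ need not contain $h^*$. With probability at least $1-\zeta$, the ballot sampler satisfies*
$$\mathcal E(\hat h)\le\mathbb E\,\phi(m(X))+C\,\mathcal P(h^\circ\ne h^*)+8\delta n/T .$$
*One may take $\phi=C_\varepsilon\Psi_\delta$. For any $K>0$ and all $\delta\le\delta_*(\varepsilon,K)$, one may also take*
$$\phi(m)=\frac{\delta}{\log(1/\delta)}\Big[(1+2\varepsilon)\frac{1+m}{2m}+C_\varepsilon\,(g(m)-K)_+\Big].\tag{3}$$

The constant in (3) has a direct reading. Testing a correct prediction costs $(1+m)/(2m)$ labels. Overturns arrive at a rate equal to the excess risk, and each is worth about $\log(1/\delta)$ nats.

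### 4.3 Repeated-Query versus Single-Query

**Theorem 2 (Value of relabeling).** *Under the margin condition of $M$, the following hold as $\delta\to0$.*

1. *$\mathcal R_\infty(\delta)\asymp\mathbb E\,\Psi_\delta(M)$, with universal constants.*
2. *If $\mathbb E\,g(M)<\infty$, then*
$$\mathcal R_\infty(\delta)\sim\frac{\delta}{\log(1/\delta)}\;\mathbb E\frac{1+M}{2M}.$$
3. *If $\Pr(M<1)>0$ and $k<\infty$, then for some $c_0>0$ depending only on the law of $M$,*
$$\frac{c_0}k\,\mathbb E\frac{\delta}{M+\sqrt\delta}\le\mathcal R_k(\delta)\le6\,\mathbb E\frac{\delta}{M+\sqrt\delta}.$$
*Under Massart noise with $0<\eta<\frac12$, moreover, $\mathcal R_1(\delta)\sim\delta/\log\frac{1-\eta}{\eta}$.*

**Example 2 (Continued).** Integrating against the Tsybakov law gives these orders.

| Margin exponent | Fixed $k<\infty$ | $k=\infty$ |
|---|---|---|
| $\kappa<1$ | $\delta^{(1+\kappa)/2}$ | $\delta^{(1+\kappa)/2}$ |
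| $\kappa=1$ | $\delta\log(1/\delta)$ | $\delta\log\log(1/\delta)$ |
| $\kappa>1$ | $\delta$ | $\delta/\log(1/\delta)$ |

The gain comes from stopping adaptively. On the types used in these lower bounds, labels are independent given $S$, so $I(S;Y^j)\le jI(S;Y_1)$. A batch of fixed size is no more informative per label than a single query.

**Theorem 3 (VC classes).** *Assume the margin condition of $M$. Take $d=\lfloor rn\rfloor$, let $n\to\infty$, and then let $r\to0$.*

1. *If $\mathbb E\,g(M)<\infty$, then*
$$\mathcal E_\infty^{\rm VC}(n,d)=(1+o(1))\,\frac dn\;\mathbb E\frac{1+M}{2M}.$$
*The upper bound holds whenever $d\to\infty$ and $n/d\to\infty$, using $O(n\log^2(n/d))$ unlabeled features.*
2. *If $\Pr(M<1)>0$ and $k<\infty$, then for some $c_0>0$ depending only on the law of $M$,*
$$\mathcal E_k^{\rm VC}(n,d)\ge\frac{c_0}k\cdot\frac dn\log\frac nd .$$

Under Massart noise, the constant in part 1 is $(1-\eta)/(1-2\eta)$. For fixed $\eta\in(0,\frac12)$, passive empirical risk minimization already has risk $O(\frac dn\log\frac nd)$ (Massart and Nédélec, 2006). On the hardest classes, selecting features therefore saves only a constant factor, and the improvement in order is due to relabeling.

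## 5 Pool-Based Setting

### 5.1 Theoretical Analysis

The lower bounds allow the learner to see the whole feature space and to interleave its queries in any order. Each feature receives a type from a nearly optimal solution of (2), and the hypotheses are drawn independently from those types.

We first study a fictitious target that is drawn independently of the class. The features then act as independent bandit arms, and the index constraint limits the information collected by any strategy to less than $\delta n$ nats. At that level, the members of the class imitate the fictitious target on every possible transcript at once. Knowing the class is consequently of no help. Appendix B.2 gives the proof.

### 5.2 Unlimited Pools

**Proposition 4.** *Suppose the pool is infinite and each item can be labeled once. The lower bounds for $k=\infty$ apply, and the upper bounds for $k=\infty$ in Theorems 2 and 3 remain achievable. So does the bound $\mathcal R_\infty(\delta)$ of Theorem 1, provided $\mathcal M$ is preserved by averaging $p$ over sets on which $h^*$ is constant.*

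The last condition holds for Massart noise and random classification noise. As in Hanneke and Yang (2015), the proof treats pool items that the class cannot distinguish as copies of one feature.

## 6 Extensions and Boundaries of the Index Formula

Suppose that each request asks one of finitely many *questions* about an item, such as a choice of annotator or a yes/no question about a class. Let $p$ be the tuple of answer laws, and let $\rho(a,p)\in[0,1]$ be continuous with $\min_a\rho(a,p)=0$. Define $\Gamma_k$ by a supremum over finite adaptive question trees of depth between $1$ and $k$.

**Proposition 5.** *Theorem 1 holds in this model.*

The results have three limits. They concern the worst class of a given size or dimension, and structured classes can be learned much faster. The sampler maintains one weight per hypothesis, so we make no claim of computational efficiency. Finally, the sharp VC constant is proved only when $\mathbb E\,g(M)<\infty$, which excludes Tsybakov exponents $\kappa\le1$.

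## 7 Summary

When labels can be repeated, the minimax value of a feature is governed by a Gittins index of information. Uncertainty sampling with a sequential test attains the resulting risk exactly. In binary classification, the test can simply continue while dissenting labels lead. Under low noise this rule has the optimal constant, and it saves a logarithmic factor that no bounded amount of relabeling can recover.

## Appendix A. Proof of Proposition 1

Let $\mathcal F_t$ be the history before $X_t$, and let $Q_t$ be the number of labels used through round $t$. Put $W_t=0$ in rounds without a query, and set $b_t=\mathbb E[W_t-\lambda W_t^2\mid\mathcal F_t]$. Averaging (1) over $X_t$ gives
$$\mathcal E(\alpha\circ v_t)\le\mathbb E\phi(X)+Bb_t .$$

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{-\lambda W_t}\mid\mathcal F_t]\le e^{-\lambda b_t}$. Hence $\exp(\lambda\sum_{j\le t}(b_j-W_j))$ is a nonnegative supermartingale. The weight of $h^\circ$ starts at $1/N$ or more and never exceeds one, so $\sum_{j\le t}W_j\le\log N-\delta Q_t$. By Ville's inequality, with probability at least $1-\zeta$, for all $t$,
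$$\sum_{j\le t}b_j\le\log N+\lambda^{-1}\log(1/\zeta)-\delta Q_t\le\delta(n-\bar\tau-Q_t).$$
If the run halts on its budget, the right side is nonpositive at the last round. Otherwise the run lasts $T$ rounds and the right side is at most $\delta n$. Averaging over the rounds proves the claim in both cases. ∎

## Appendix B. Proof of Theorem 1

We use Sion's (1958) theorem in the following form. For a function that is affine and continuous in each of two arguments ranging over convex sets, one of them compact, the infimum and supremum may be exchanged. Sets of laws carry the weak topology, and $\pi(\phi)=\int\phi\,d\pi$.

### B.1 Upper bound

**Step 1: the allowance.** For a fixed bounded stopping time, $I_\pi(S;Y^\tau)$ and $\mathbb E_\pi\tau$ are continuous in $\pi$. Hence $\mathcal K=\{\pi:\Gamma_k(\pi)\le\delta\}$ is compact. It contains all point masses, on which the continuous function $G$ vanishes. Consider
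$$\mathbb E[G(\Pi)-\Pi(\phi)]+\mu(\phi),$$
where one player chooses $\mu\in\mathcal M$ and the law of $\Pi$ on $\mathcal K$, and the other chooses $\phi\in C(\Omega)$. The infimum over $\phi$ is $\mathbb EG(\Pi)$ if $\mathbb E\Pi=\mu$, and $-\infty$ otherwise. Sion's theorem gives
$$\mathcal R_k(\delta)=\inf_\phi\Big\{\max_{\pi\in\mathcal K}[G(\pi)-\pi(\phi)]+\max_{\mu\in\mathcal M}\mu(\phi)\Big\}.$$
Adding a constant to a near minimizer, we obtain a continuous $\phi$ with
$$G(\pi)<\pi(\phi)\ \text{ on }\mathcal K,\qquad\max_{\mu\in\mathcal M}\mu(\phi)\le\mathcal R_k(\delta)+\varepsilon/2 .$$
Taking point masses shows that $\phi>0$.

**Step 2: a finite list of tests.** The set $\mathcal B=\{\pi:G(\pi)\ge\pi(\phi)\}$ is compact and disjoint from $\mathcal K$. For a bounded stopping time $1\le\tau\le k$ and strictly positive distributions $q(\cdot\mid Y^\tau)$ on $\mathcal A$, put
$$J_{\tau,q}(\pi)=H_\pi(S)+\mathbb E_\pi[\log q(S\mid Y^\tau)-\delta\tau],$$
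where $H$ denotes entropy. This is continuous in $\pi$, and its supremum over $q$ is $I_\pi(S;Y^\tau)-\delta\,\mathbb E_\pi\tau$. The open sets $\{J_{\tau,q}>0\}$ therefore cover $\mathcal B$. By compactness there are finitely many pairs $(\tau_i,q_i)$ and a constant $c_1>0$ with $\max_iJ_{\tau_i,q_i}\ge3c_1$ on $\mathcal B$. Let $\bar\tau$ bound all the $\tau_i$, and put $\delta'=\delta+c_1/\bar\tau$.

Given a vote $v$, round each coordinate strictly upward to a multiple of $c_1/|\mathcal A|$. The result $\tilde v$ is positive, takes finitely many values, and has total mass at most $1+c_1$. Test $i$ multiplies $w(h)$ by $q_i(h(x)\mid Y^{\tau_i})/\tilde v(h(x))$. The total weight afterward is at most one. So, for $h^\circ=h^*$ and $S=h^*(x)$, the bounded variable
$$W_i=\log\frac{q_i(S\mid Y^{\tau_i})}{\tilde v(S)}-\delta'\tau_i$$
is admissible in Proposition 1 with charge $\delta'$. Gibbs' inequality gives $\mathbb E_\pi[-\log\tilde v(S)]\ge H_\pi(S)-c_1$. Hence $\max_i\mathbb E_\pi W_i\ge c_1$ on $\mathcal B$.

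**Step 3: the uncertainty function.** Fix $\tilde v$. For $\alpha\in\Delta_{\mathcal A}$ and $U_i\ge0$ with $\sum_iU_i\le1$, consider
$$\mathbb E_\pi\rho(\alpha,P)-\pi(\phi)-c_1^{-1}\sum_iU_i\,\mathbb E_\pi W_i .$$
For every $\pi$, some choice makes this nonpositive. If $\pi\notin\mathcal B$, take all $U_i=0$ and an action attaining $G(\pi)$. If $\pi\in\mathcal B$, put $U_i=1$ on the best test and use $\rho\le1$ and $\phi>0$.

By Sion's theorem, a single choice works for all $\pi$, and in particular for all point masses. Set $U(v)=\sum_iU_i$, and on a query run test $i$ with probability $U_i/U(v)$. Then (1) holds with $B=1/c_1$ and allowance $\phi(h^*(x),p(x))+B\lambda\sup_iW_i^2$, the supremum being over all outcomes.

Apply Proposition 1 with charge $\delta'$, $\lambda=n^{-1/2}$, $\zeta=1/n$ and a finite $T$ with $T/n\to\infty$. Its budget condition holds for large $n$ because $\delta'>\delta$. The resulting risk is at most $\mathcal R_k(\delta)+\varepsilon/2+o(1)$. ∎

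### B.2 Lower bound

Fix $\delta_0<\delta_1<\delta$, a number $\varepsilon>0$, and a random type $\Pi$ feasible for $\mathcal R_k(\delta_0)$. Modify $\Pi$ in two ways.

- With probability $\varepsilon$, replace it by a point mass at a draw from the law $\nu$ of Assumption 1.
- If some action has $0<\Pi(S=s)<\varepsilon'$, replace $\Pi$ by a point mass at a draw from $\Pi$.

The second change preserves $\mathbb E\Pi$, and both preserve $\Gamma_k(\Pi)\le\delta_0$. For small $\varepsilon'>0$, they lower $\bar G=\mathbb EG(\Pi)$ by at most $2\varepsilon$.

**Step 1: a random instance.** Let $N=\lfloor e^{\delta n}\rfloor$. Let $X$ be uniform on $D$ points, where $D=n^2$ if $k=\infty$ and $D=nT_n^2$ otherwise. In both cases $\log D=o(n)$.

Draw types $\pi_1,\dots,\pi_D$ as independent copies of $\Pi$. Draw a table of hypotheses $h_1,\dots,h_N$ with independent entries $h_j(i)\sim\pi_i(S\in\cdot)$. Choose $J$ uniformly from $\{1,\dots,N\}$, set $h^*=h_J$, and independently draw the label law $P_i$ at point $i$ from $\pi_i(\cdot\mid S=h_J(i))$.

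The pairs $(h^*(i),P_i)$ are independent with law $\mathbb E\Pi$. By Assumption 1, the profile lies in $\mathcal M$ with probability bounded away from zero. It therefore suffices to prove, uniformly over learners that see the types and the table,
$$\mathbb P\big(\mathcal E(\hat h)\ge\bar G-\varepsilon\big)\to1.\tag{4}$$
Indeed, learners achieving a smaller risk with fixed positive probability on every admissible instance would contradict (4).

For finite $k$, the pool contains no repeated point with probability $1-o(1)$. So we may let the learner choose any points, at most $k$ times each, and make exactly $n$ requests. Sampling a randomized output independently at each point changes its risk by $o(1)$ in probability. After fixing the learner's internal randomness, we may thus assume that it is deterministic with output in $\mathcal A^D$.

**Step 2: a fictitious target.** Let $\mathbb Q$ be the experiment with the same types, table and learner, but in which the pairs $(S_i,P_i)\sim\pi_i$ are independent of the table. A transcript $z$ lists the queried points and their labels. Given the types, the table and $z$, the pairs remain independent. Their laws are the posteriors $\pi_i(\cdot\mid z)$, each determined by the labels at point $i$. Put
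$$R_z(h)=\prod_{i=1}^D\frac{\pi_i(S=h(i)\mid z)}{\pi_i(S=h(i))}.$$
Writing $Z$ for the random transcript and $\mathbf S=(S_i)_i$, we claim that
$$\mathbb Q\big(\mathcal E(\hat h)\ge\bar G-\varepsilon,\ \ R_Z(\mathbf S)\le e^{\delta_1n}\big)\to1.\tag{5}$$

Unqueried points keep their prior laws. Given the types, the table and $Z$, the risk thus has mean at least $D^{-1}\sum_iG(\pi_i)-n/D$ and variance at most $1/D$. With the law of large numbers, this handles the first event.

For the second event, let $y$ be a string of $j\le k$ labels having positive probability at point $i$. Define
$$I_i(y)=\mathrm{KL}\big(\pi_i(S\in\cdot\mid y)\,\big\|\,\pi_i(S\in\cdot)\big),$$
$$V_i(y)=\sup_{j\le\tau\le k}\mathbb E_{\pi_i}\big[I_i(Y^\tau)-\delta_0(\tau-j)\ \big|\ Y^j=y\big],$$
where $\tau$ ranges over bounded stopping times. These functions have three properties.

- We have $0\le I_i\le V_i\le\log(1/\varepsilon')$.
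- We have $V_i(\emptyset)=0$, because $\mathbb EI_i(Y^\tau)=I_{\pi_i}(S;Y^\tau)\le\delta_0\mathbb E\tau$.
- For $j<k$, we have $\mathbb E[V_i(Y^{j+1})\mid Y^j=y]\le V_i(y)+\delta_0$, because one may take another label and then continue nearly optimally.

Evaluate each $V_i$ at the labels seen at point $i$ during the first $t$ requests. Whichever point is queried next, $\sum_iV_i-\delta_0t$ is a supermartingale that starts at zero and has bounded increments. By Azuma's inequality, $\sum_iI_i\le\delta_0n+n^{2/3}$ at time $n$, with probability $1-o(1)$.

Given $Z$, the variable $\log R_Z(\mathbf S)$ is a sum of at most $n$ nonzero independent terms with means $I_i$. Each term $\iota$ satisfies $\iota\le\log(1/\varepsilon')$ and $\mathbb Ee^{-\iota}\le1$, so its variance is bounded by a constant. Chebyshev's inequality now proves (5).

**Step 3: transfer to the true target.** Condition on the types. For a transcript $z$ whose labels have positive probability and a predictor $\hat h\in\mathcal A^D$, define
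$$F_{z,\hat h}(h)=R_z(h)\,\mathbf 1\{R_z(h)\le e^{\delta_1n}\}\,\Pr\big(\mathcal E(\hat h)\ge\bar G-\varepsilon\mid\mathbf S=h,\ z\big).$$
The last probability is over independent $P_i\sim\pi_i(\cdot\mid S=h(i),z)$, and $F=0$ when $R_z(h)=0$. This function does not depend on the table.

Let $\bar F_{z,\hat h}$ be its mean at a random row of the table. By the definition of $R_z$, this mean is the posterior probability of the event in (5). In particular, $\bar F\le1$ and $\mathbb EF^2\le e^{\delta_1n}$.

For independent copies of a nonnegative variable $F$, the bound $e^{-x}\le1-x+x^2/2$ gives
$$\Pr\Big(\frac1N\sum_jF_j\le\mathbb EF-t\Big)\le\exp\Big(-\frac{Nt^2}{2\,\mathbb EF^2}\Big).$$
There are at most $(D|\mathcal Y|)^n|\mathcal A|^D=\exp(e^{o(n)})$ pairs $(z,\hat h)$. Take $t=1/n$. Since $\delta_1<\delta$, with probability $1-o(1)$ the table satisfies
$$\frac1N\sum_jF_{z,\hat h}(h_j)\ge\bar F_{z,\hat h}-\frac1n\qquad\text{for all }(z,\hat h).$$

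Given the types and the table, Bayes' rule gives $\mathbb P(J=j,Z=z)=N^{-1}R_z(h_j)\,\mathbb Q(Z=z)$. Therefore
$$\mathbb P\big(\mathcal E(\hat h)\ge\bar G-\varepsilon\big)\ge\mathbb E_{\mathbb Q}\Big[\frac1N\sum_jF_{Z,\hat h}(h_j)\Big]\ge\mathbb E_{\mathbb Q}\bar F_{Z,\hat h}-o(1).$$
The right side tends to one by (5), which proves (4). Finally let $\varepsilon\downarrow0$, optimize over $\Pi$, and let $\delta_0\uparrow\delta$. ∎

## Appendix C. The Ballot Test and Sampler

### C.1 Proof of Proposition 2

Code a label as $+1$ if it agrees with the prediction, and let $\bar Y_j$ be the mean of the first $j$ labels. By the ballot theorem (Feller, 1968, Chapter III), the conditional probability given $\bar Y_j$ that the first $j$ partial sums are all negative is $(-\bar Y_j)_+$.

If the prediction is Bayes, the labels have mean $m$. By Hoeffding's inequality, the dissenting majority survives $j$ labels with probability
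$$f_j=\mathbb E(-\bar Y_j)_+\le\int_0^\infty e^{-j(m+z)^2/2}\,dz\le\sqrt{\frac{\pi}{2j}}\,e^{-jm^2/2}.$$
For the opposite prediction the signs are reversed, so the survival probability is $\mathbb E(\bar Y_j)_+=m+f_j$.

In either case, the expected cost is one plus the sum of the survival probabilities over $1\le j<\bar\tau$. This gives all claims except $c(m)\le(1+m)/(2m)$. For that bound, take $m>0$ and remove the cap. The test then stops with sum $1$ if the first label agrees, and with sum $0$ otherwise. Wald's identity gives $m\,\mathbb E\tau=(1+m)/2$. ∎

### C.2 Proof of Proposition 3

Throughout, $C$ denotes a universal constant and $\delta$ is sufficiently small. Put $\gamma=\sqrt\delta$ and $\chi=1+m/\gamma$, so that $\Psi_\delta(m)=\gamma/(\chi\log(e\chi))$. The definitions give
$$\tfrac14\le\Lambda\le L,\qquad\delta\bar\tau\le0.06,\qquad|\xi|\le0.1,\qquad\xi^2\le2\delta+3\beta^2,\qquad v\beta^2\le\delta/L .$$
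Proposition 2 gives $1\le c\le\min\{(1+m)/(2m),1/\gamma\}$ and $f\le6\gamma e^{-m^2/(40\delta)}$. In particular, $\delta c+f\le C\gamma/\chi$.

**The weight change.** The normalizer after an update is at most
$$(1-v+ve^{-\xi})(1+4e^{|\xi|})^A\le e^{-v\xi+v\xi^2}\,(11/2)^A .$$
Also $\log\frac{8}{11u}=\Lambda+\log\frac{12}{11}\ge\Lambda+\delta\bar\tau$. In Proposition 1 we may therefore use
$$W=\begin{cases}v\xi-v\xi^2-2A-\delta\tau&\text{if }h^\circ\text{ is in the majority},\\[2pt]-(1-v)\xi-v\xi^2+A(\Lambda+\delta\bar\tau)-\delta\tau&\text{if }h^\circ\text{ dissents}.\end{cases}$$
In both cases $|W|\le C\Lambda$. Take $\lambda=\varepsilon/(C_1L)$ for a large universal constant $C_1$. Take $B=4(1+\varepsilon)\le8$, so that $BU=(1+\varepsilon)/\Lambda$. We now find the allowance needed in (1).

**Case 1: $h^\circ(x)=h^*(x)$ is the majority prediction.** The regret is zero and $\mathbb EY_1=m$. Using $(\delta\tau)^2\le\delta\tau$, we have
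$$\mathbb EW\ge v(\gamma+\beta m)-2v\delta-4v\beta^2-2f-\delta c,\qquad\mathbb EW^2\le C(v\delta+v\beta^2+f+\delta c).$$
It follows that
$$\mathbb E[W-\lambda W^2]\ge v(\gamma/2+\beta m)-b,\qquad b:=(1+C/L)\,\delta c+Cf\le C\gamma/\chi .$$
If $v(\gamma/2+\beta m)\ge b$, no allowance is needed. Otherwise $(1+\varepsilon)b/\Lambda$ suffices, and we obtain two bounds on $u$.

First, $v\gamma/2<b$ and $\delta\le2/\chi$ give $u\le C/\chi$. Together with $\Lambda\ge1/4$, this yields $\Lambda\ge\log(e\chi)/C$. The allowance is thus at most $C\Psi_\delta(m)$.

Second, either $u=\delta$, or $u=v$ and
$$\frac m{20}\sqrt{u\delta/L}=v\beta m<b\le C\delta/m .$$
In both cases $u\le C\delta L/m^4$. Fix $m_1>0$ and let $\delta\to0$. Uniformly over $m\ge m_1$, we then have $\Lambda\ge(1-o(1))L$ and $b\le(1+o(1))\,\delta\frac{1+m}{2m}$. The allowance is eventually at most $(1+2\varepsilon)\frac\delta L\cdot\frac{1+m}{2m}$.

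**Case 2: $h^\circ(x)=h^*(x)$ dissents.** The regret is $m$ and $\mathbb EY_1=-m$. By Proposition 2,
$$\mathbb E[A(\Lambda+\delta\bar\tau)-\delta\tau]\ge(m+f)\Lambda-\delta c .$$
Since $1-v\ge1/2$, $\delta c\le\gamma$ and $v\xi^2\le\gamma$, we obtain
$$\mathbb EW\ge(m+f)\Lambda+\beta^2/2-3\gamma,\qquad\mathbb EW^2\le C\big(\gamma+\beta^2+(m+f)\Lambda L\big).$$
For large $C_1$, this gives $\mathbb E[W-\lambda W^2]\ge(1-\varepsilon/4)m\Lambda-4\gamma$. As $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$, the allowance $(32\gamma-\varepsilon m/2)_+$ suffices. It is at most $C_\varepsilon\Psi_\delta(m)$, and it vanishes on $m\ge m_1$ once $\delta$ is small.

**Case 3: $h^\circ(x)\ne h^*(x)$.** The allowance $C$ suffices, since $|W|\le C\Lambda$ and $\lambda|W|\le1$.

Proposition 1 now proves the bound with $\phi=C_\varepsilon\Psi_\delta$. For (3), note that
$$L=2\log(m/\gamma)+2\log(1/m)\le2\log(e\chi)\log(e/m),$$
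so $\Psi_\delta\le2\delta g/L$. Choose $m_1$ with $g\ge2K$ on $(0,m_1)$. There $g\le2(g-K)_+$, and on $[m_1,1]$ the sharper bounds of Cases 1 and 2 apply. ∎

## Appendix D. Proof of Theorem 2

For $v\le1/2$, let $\pi_{m,v}$ be the type with constant margin $m$ and $\Pr(S=-1)=v$. Then $G(\pi_{m,v})=mv$.

**Lemma 1.** *For $0<v\le1/2$:*

- *(a) $\Gamma_k(\pi_{m,v})\le k\,v\,m\log\frac{1+m}{1-m}$ for finite $k$.*
- *(b) $\Gamma_\infty(\pi_{m,v})\le Cm^2v\log(1/v)$.*
- *(c) For fixed $m\in(0,1]$ and $v\to0$, $\Gamma_\infty(\pi_{m,v})\le(1+o(1))\frac{2m^2}{1+m}\,v\log(1/v)$.*

*Proof.* Let $P_\pm$ be the law of $Y^\tau$ given $S=\pm1$. Part (a) follows from $I(S;Y^\tau)\le v\,\mathrm{KL}(P_-\|P_+)$ and $1\le\tau\le k$. The bound $\Gamma_\infty\le H(S)$ proves (b) for $m\ge1/2$ and (c) for $m=1$. The case $m=0$ is trivial.

Now let $0<m<1$. Put $\varrho=\frac{1-m}{1+m}$ and $\Sigma=\sum_{j\le\tau}Y_j$, so that $z=dP_-/dP_+=\varrho^\Sigma$. Then $I(S;Y^\tau)=\mathbb E_+F(z)$, where
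$$F(z)=vz\log z-(1-v+vz)\log(1-v+vz).$$
This function satisfies $F(1)=F'(1)=0$, $F'\le v\log(1/v)$ and $F''\le v/z$. Define
$$\psi_0=z-1-\log z,\qquad\psi=z-1+(1-\varrho)\Sigma .$$
The function $\psi$ is convex in $\Sigma$ and vanishes at $\Sigma=0$ and $\Sigma=1$, so it is nonnegative at every integer. When $z\ge1$ we also have $\psi\ge\psi_0$, because $\Sigma\le0$ and $1-\varrho\le\log(1/\varrho)$.

Fix $z_0>1$ and put $a=\big(1-\frac{\log z_0}{z_0-1}\big)^{-1}$. For $z\le z_0$, comparing second derivatives gives $F\le vz_0\psi_0$. For $z>z_0$,
$$F\le v\log(1/v)(z-1)\le a\,v\log(1/v)\,\psi_0\le a\,v\log(1/v)\,\psi .$$
Thus $F\le vz_0\psi_0+a\,v\log(1/v)\psi$ always. Since $\mathbb E_+z=1$, $\mathbb E_+\Sigma=m\,\mathbb E_+\tau$ and $\mathbb E\tau\ge(1-v)\mathbb E_+\tau$, we get
$$\Gamma_\infty(\pi_{m,v})\le\frac v{1-v}\Big[z_0\,m\log\frac1\varrho+a\,\frac{2m^2}{1+m}\log\frac1v\Big].$$
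Taking $z_0=2$ proves (b) for $m\le1/2$. Letting $v\to0$ and then $z_0\to\infty$ proves (c). ∎

**Lower bounds.** Any random type $\pi_{m,v}$ with $m\ge M$ has its mean in $\mathcal M$.

For part 1, take $m=\max\{M,\sqrt\delta\}$, $y=m/\sqrt\delta$ and $v=c_1/(y^2\log(ey))$. By Lemma 1(b), the index is at most $Cc_1(3+\log(1/c_1))\delta$, which is at most $\delta$ for a small universal $c_1$. The regret is $mv\ge c_1\Psi_\delta(M)$.

For part 2, fix $\varepsilon,m_1>0$ and take $m=M$. Set
$$v=(1-\varepsilon)\,\frac{1+m}{2m^2}\cdot\frac{\delta}{\log(1/\delta)}\tag{6}$$
if $m\ge m_1$ and this choice has index at most $\delta$, and set $v=0$ otherwise. By Lemma 1(c), each fixed $m\ge m_1$ receives the value (6) once $\delta$ is small. Apply Fatou's lemma, and then let $\varepsilon,m_1\to0$.

For part 3, choose $m_2\in(0,1)$ with $\Pr(M\le m_2)>0$, and take $m=\max\{M,\sqrt\delta\}$. Set $v=\delta/(km\log\frac{1+m}{1-m})$ if $m\le m_2$, and $v=0$ otherwise. Then $v\le1/2$, and Lemma 1(a) gives feasibility. On $\{M\le m_2\}$ the regret is at least a constant times $\delta/(k(M+\sqrt\delta))$. This function decreases in $M$, so the event carries at least a fraction $\Pr(M\le m_2)$ of its expectation. For Massart noise and $k=1$, the same choice gives $\delta/\log\frac{1-\eta}\eta$.

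**Upper bounds for $k=\infty$.** By Theorem 1,
$$\mathcal R_\infty(\delta)\le\liminf_n\mathcal E^{\rm fin}_\infty\big(n,e^{(1+\varepsilon/2)\delta n}\big).$$
Apply Proposition 3 with parameter $(1+\varepsilon)\delta$ and $h^\circ=h^*$. Both choices of $\phi$ are nonincreasing, so $\mathbb E\phi(m(X))\le\mathbb E\phi(M)$. Part 1 follows with $\varepsilon=1$, since $\Psi_{2\delta}\le C\Psi_\delta$. Part 2 follows from (3) by letting $\delta\to0$, then $K\to\infty$, then $\varepsilon\to0$.

**Upper bounds for finite $k$.** Let $\pi$ satisfy $\Gamma_1(\pi)\le\Gamma_k(\pi)\le\delta$. By symmetry assume $v=\pi(S=-1)\le1/2$. We may also assume $G(\pi)>0$. Put $m_\pm=\mathbb E_\pi[m\mid S=\pm1]$ and $\bar m=\mathbb E_\pi m\le m_++m_-$. Pinsker's inequality gives
$$\delta\ge I(S;Y_1)\ge\tfrac12v(1-v)(m_++m_-)^2 .$$
Hence $G(\pi)\le vm_-\le\min\{\bar m,4\delta/\bar m\}$. By Jensen's inequality,
$$G(\pi)\le\frac{6\delta}{\bar m+\sqrt\delta}\le6\,\mathbb E_\pi\frac{\delta}{m+\sqrt\delta}.$$
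Averaging over types proves the general bound.

Under Massart noise, the Pinsker bound also gives $v=O(\delta)$, and $\Pr(Y_1=-1)\le\eta+v$. Let
$$t=\log\frac{\Pr(Y_1=1)}{\Pr(Y_1=-1)}\ge\log\frac{1-\eta}{\eta}-o(1).$$
Since $\mathbb Ee^{-tY_1}=1$, the variational formula for relative entropy yields
$$\delta\ge v\,\mathrm{KL}(P_{Y_1\mid S=-1}\,\|\,P_{Y_1})\ge v\,t\,m_-\ge t\,G(\pi).\qquad∎$$

## Appendix E. Proof of Theorem 3

**Upper bound.** Draw $T=\lceil n\log^2(n/d)\rceil$ unlabeled features, and keep one hypothesis for each pattern realized on them. By Sauer's lemma, the resulting class $\mathcal H'$ has
$$\log|\mathcal H'|\le d\log(eT/d)=(1+o(1))\,d\log(n/d).$$
With probability at least $1-e^{-d}$, every hypothesis that agrees with $h^*$ on these features disagrees with it on mass at most $Cd\log(T/d)/T=o(d/n)$ (Blumer et al., 1989). One such hypothesis $h^\circ$ lies in $\mathcal H'$.

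Run the ballot sampler on $\mathcal H'$ with $T$ fresh features, $\delta=(1+\varepsilon)\frac dn\log\frac nd$ and $\zeta=e^{-\sqrt d}$. The budget condition of Proposition 3 holds once $d$ and $n/d$ are large. Moreover $\delta/\log(1/\delta)\sim(1+\varepsilon)d/n$ and $\delta n/T=o(d/n)$. Apply (3), and then let $K\to\infty$ and $\varepsilon\to0$.

**Lower bounds.** Put $\delta=(1-\varepsilon)r\log(1/r)$ and $\delta_0=(1-2\varepsilon)r\log(1/r)$. We choose types with index at most $\delta_0$.

For part 1, use the types (6) at level $\delta_0$. As $r\to0$, their mean regret is at least
$$(1-3\varepsilon-o(1))\;r\;\mathbb E\Big[\frac{1+M}{2M}\mathbf 1\{M\ge m_1\}\Big].$$
For part 2, use margin $m_2$ and $v=\delta_0/(km_2\log\frac{1+m_2}{1-m_2})$ on $\{M\le m_2\}$, and use $\pi_{1,0}$ otherwise. The mean regret is then at least a constant times $k^{-1}r\log(1/r)$.

In both cases every $v$ is at most some $\bar v=O(\delta_0)$. Hence $\delta<r\log(1/\bar v)$ for small $r$. Fix such an $r$ and apply Appendix B.2 to these types. It remains to show that the random table has VC dimension at most $d$ with probability $1-o(1)$.

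A point whose type is a point mass belongs to no shattered set. At every other point, entries equal $-1$ independently with probability at most $\bar v$. If a given set of $d$ such points is shattered, then at least $\binom d2$ rows have exactly two entries $+1$ on it. The expected number of these rows is at most
$$e^{\delta n}d^2\bar v^{\,d-2}\le1/e$$
for large $n$. A binomial variable with mean at most $1/e$ reaches $j$ with probability at most $e^{-j}$. The probability that some set of $d$ points is shattered is therefore at most $D^de^{-\binom d2}$. This tends to zero, because $\log D=o(n)$ and $d=\lfloor rn\rfloor$.

This proves part 2. Letting $\varepsilon,m_1\to0$ proves part 1. ∎

## Appendix F. Remaining Proofs

**Assumption 1 for margin conditions.** Convexity is immediate, and closedness follows because $\{m<t\}$ is open. Let $\nu$ have margin one. Under $(1-\varepsilon)\mu+\varepsilon\nu$, the event $\{m<t\}$ has probability at most $(1-\varepsilon)\Pr(M<t)$ for $t\le1$.

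Daniels (1945) shows that the empirical distribution function of any number of independent uniform variables on $[0,1]$ stays below $z\mapsto z/(1-\varepsilon)$ with probability $\varepsilon$. By the quantile coupling, the empirical profile satisfies the margin condition with probability at least $\varepsilon$. ∎

**Proof of Proposition 4.** The lower bounds apply because these learners are a special case of those allowed when $k=\infty$.

For a finite class, partition $\mathcal X$ into the finitely many cells on which all hypotheses are constant, and treat the cells as features. A fresh label for a cell is obtained by querying an unused pool item in it. The label law of a cell is the average of $p$ over it. Thus $h^*$ remains Bayes, and predictors that are constant on cells keep their excess risk. This proves the claim about Theorem 1.

In the binary case, the margin of a cell is its average margin. Both choices of $\phi$ in Proposition 3 are convex, so Jensen's inequality preserves the bounds used for Theorem 2.

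For a VC class, use further unlabeled data to build a finite subclass $\mathcal H''\supset\mathcal H'$. With probability arbitrarily close to one, it contains some $h''$ with $\mathcal P(h''\ne h^*)\le\zeta'$, where $\zeta'$ is arbitrarily small. Run the sampler on $\mathcal H'$, using the cells of $\mathcal H''$ as features.

Flipping the labels on $\{h''\ne h^*\}$ preserves all margins and makes $h''$ Bayes, so the preceding argument applies to the flipped distribution. The run can be generated from at most $T\bar\tau$ labeled items, each with marginal law $\mathcal P$. The flip therefore changes its outcome with probability at most $T\bar\tau\zeta'$, and it changes any excess risk by at most $2\zeta'$. Taking $\zeta'$ small enough completes the proof. ∎

**Proof of Proposition 5.** In Appendix B, read "stopping time" as "finite question tree", and let $Y^\tau$ be the list of questions and answers. For a fixed tree, the joint law of $(S,Y^\tau)$ is still continuous in $\pi$, which is the only property of the labels used in B.1.

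In B.2, let $V_i$ be the supremum over continuation trees. Its one-step inequality holds for each possible next question. Posteriors still factor over points, and the number of transcripts grows by a factor that is only exponential in $n$. Every other step is unchanged. ∎
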